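# What Disentangling Can Enforce: A Characterization of Consistent Information Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The Disentangled Information Bottleneck (DisenIB) replaces the trade-off in the IB Lagrangian by a sum of reconstruction and independence terms. For deterministic labels it is consistent: a nearly minimal loss forces nearly maximum compression, however large the latent variables are. We determine everything that objectives of this form can enforce by driving the loss to zero. A property of finite joint distributions has a consistent objective if and only if it is closed under independent products and is the set of cluster points of a computable sequence. Under a mild further computability condition, a loss of $\delta$ puts the distribution within total variation $O(\sqrt\delta)$ of the property. The constant depends on no alphabet size, and the exponent is optimal. As a consequence, for every $\gamma>0$, one fixed objective recovers the minimal sufficient statistic of every noisy task whose distinct label posteriors are at least $\gamma$ apart. No objective of this form does so for all tasks.

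## 1 Introduction

A learned representation is usually specified through a loss, in the hope that every encoder with a small loss has the desired property. The *Information Bottleneck* (IB) (Tishby, Pereira, and Bialek 2000) is a standard example. It asks for a representation that keeps the part of the source that predicts a target and discards the rest.

Given a source $X$ and a target $Y$, the IB method chooses an encoder $q(T|X)$ to minimize

$$\mathcal L_{\rm IB}=-I(T;Y)+\beta I(X;T).\tag{1}$$

The smallest representation that loses no predictive information is the minimal sufficient statistic $M=p(Y=\cdot\,|X)$ (Shamir, Sabato, and Tishby 2010). Pan et al. (2021) call its recovery *maximum compression*. To reach it without a multiplier, they add a complementary variable $S$ and minimize an objective that equals, up to a constant,

$$\mathcal L_{\rm DisenIB}=H(Y|T)+H(X|S,Y)+I(S;T).\tag{2}$$

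When $Y$ is a function of $X$, they prove that (2) is *consistent*: all near-minimizers are close to maximum compression.

This leaves two problems. 1) Real labels are noisy. Then $M$ is unobserved, and the proof no longer applies. 2) The reach of the method is unknown. Which properties can be enforced by adding latent variables, reconstruction terms and independence terms? Understanding exact minimizers does not answer this. The latent alphabets are unbounded, so larger and larger latent variables might drive the loss to zero on a wrong representation.

We address both problems. The contributions are as follows.

- We characterize the properties that have a consistent objective. Apart from closedness and computability, the only restriction is closure under independent products.
- We prove an error bound of optimal order $\sqrt\delta$ that is uniform over all observed and latent alphabets.
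- We obtain consistent maximum compression for all noisy tasks with a given positive margin, and show that the margin cannot simply be dropped.

Section 2.1 defines the objectives and gives the impossibility result. Section 2.2 states the characterization, Section 2.3 applies it to noisy labels, and Section 2.4 outlines the construction. Sections 3 and 4 contain prior work and examples. All proofs are in the supplementary material.

## 2 Methodology

All observed and latent variables take finitely many values. Logarithms are natural, $h$ is the binary entropy function, and TV is total variation distance.

### 2.1 Disentangling Objectives

**Definition 1 (Objective).** A *disentangling objective* $\mathcal L$ on observed variables $V=(V_1,\dots,V_n)$ is a finite sum of terms $H(A|B)$ and $I(A;B)$. Here $A,B$ are possibly empty tuples drawn from $V$ and from a finite list of latent variables. For a law $p$ of $V$, let $\mathcal L^*(p)$ be the infimum of $\mathcal L$ over all extensions of $p$ to the latent variables, on alphabets of any finite size.

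Conditional mutual information is covered as well, because

$$I(A;B|G)=\min_S\big[H(A|S,G)+I(S;B,G)\big].\tag{3}$$

The chain rule gives "$\le$". Equality is the functional representation lemma (El Gamal and Kim 2011). Take $S=(S_g)_g$ with $S_G=A$, and draw the other entries independently from the laws $p(A|G=g)$.

A *task* is a law of $(X,Y)$. The representation $T$ is encoded from $X$ alone. The other latent variables serve only in training and may also read $Y$ and $T$. Extending the definition of Pan et al., we call $\mathcal L$ *consistent on maximum compression* for a task if for each $\epsilon>0$ there is $\delta>0$ such that

$$\mathcal L-\inf\mathcal L<\delta\ \Longrightarrow\ |I(X;T)-H(M)|+|I(T;Y)-I(X;Y)|<\epsilon.\tag{4}$$

For deterministic labels, $H(M)=I(X;Y)=H(Y)$, which is their case.

**Theorem 1.** *No disentangling objective is consistent on maximum compression for all tasks, even with binary $X$ and $Y$.*

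### 2.2 Consistency Property

Information quantities ignore the names of symbols, so we identify laws that differ by relabeling each variable. Let $d(p,q)$ be the smallest TV distance between relabelings of $p$ and $q$. This is a metric.

The *product* $p\otimes q$ is the law of $((V_1,V_1'),\dots,(V_n,V_n'))$ for independent $V\sim p$ and $V'\sim q$. It satisfies

$$d(p\otimes q,\,p'\otimes q')\le d(p,p')+d(q,q').\tag{5}$$

A *property* is a set $\mathcal P$ of laws. It is *closed under products* if it contains all finite products of its members, including the empty product, which is the point mass. A law is *rational* or *dyadic* if all its probabilities are. A *cluster point* of a sequence is a finitely supported law that is the $d$-limit of a subsequence.

**Definition 2 (Consistency).** $\mathcal L$ is *consistent on* $\mathcal P$ if $\mathcal L^*(p)=0$ holds exactly for $p\in\mathcal P$.

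This has the same form as (4). The function $\mathcal L^*$ is lower semicontinuous (Lemma 1). By compactness, for fixed observed alphabets and each $\epsilon>0$, there is therefore $\delta>0$ such that $\mathcal L<\delta$ implies $d(p,\mathcal P)<\epsilon$, whatever the latent alphabets.

**Theorem 2.** *Let $\mathcal P$ be a property.*

*(i) Some disentangling objective is consistent on $\mathcal P$ if and only if $\mathcal P$ is closed under products and is the set of cluster points of a computable sequence of rational laws.*

*(ii) Suppose that $\mathcal P$ is $d$-closed and closed under products, and that an algorithm lists the rational pairs $(q,c)$ with $d(q,\mathcal P)<c$. Then there are an objective $\mathcal L$ consistent on $\mathcal P$ and a constant $C$ such that every law $p$, on any alphabets, satisfies*

$$d(p,\mathcal P)\le C\sqrt{\mathcal L^*(p)}.\tag{6}$$

*(iii) For the property that one variable is uniform, no consistent objective satisfies (6) with an exponent larger than $1/2$.*

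### 2.3 Disentangled IB with Noisy Labels

A task has *margin* $\gamma$ if any two posteriors $p(\cdot|x)$ and $p(\cdot|x')$ are either equal or at TV distance at least $\gamma$. Every finite task has a positive margin, and deterministic labels have margin $1$.

For rational $\gamma\in(0,1]$, let $\mathcal P_\gamma$ consist of the laws of $(T,Y)$ in which distinct values of $T$ have posteriors at least $\gamma$ apart. Theorem 2(ii) provides an objective $\mathcal R_\gamma$ for this property. Define

$$\mathcal L_\gamma=H(X|S,T)+I(S;T,Y)+\mathcal R_\gamma.\tag{7}$$

The first two terms split $X$ into $T$ and an irrelevant remainder $S$. The third prevents $T$ from distinguishing inputs with the same posterior.

**Theorem 3.** *On every task with margin $\gamma$, the objective $\mathcal L_\gamma$ has infimum zero and is consistent on maximum compression. Moreover, for any encoders, $T$ can be relabeled so that*

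$$\Pr[T\ne M]\le C_\gamma\sqrt{\mathcal L_\gamma},$$

*where $C_\gamma$ depends only on $\gamma$.*

The parameter $\gamma$ is only a lower bound on the margin. Every smaller value leads to the same representation.

### 2.4 The Construction

Theorems 2 and 3 rest on the following rigidity statement.

**Theorem 4.** *For every computable sequence $p_1,p_2,\dots$ of dyadic laws, there are an objective $\mathcal L$ and a constant $C$ with the following properties. Each $p_t$ has an extension with $\mathcal L=0$. Whenever $\mathcal L\le\delta$ with $\delta>0$, the observed law is within $d$-distance $C\sqrt\delta$ of a finite product of the $p_t$.*

The construction has four stages.

1. A small loss forces the latent variables to be close to random vectors over $\mathbb F_2$ that depend polynomially on a few uniform seeds.
2. A polynomial identity of bounded degree that holds with high probability holds exactly. This forces a Boolean ring whose coordinates form rectangular grids.
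3. Each grid carries an exact run of a Turing machine that prints a cubic polynomial map.
4. Any function is the common part of its input and a suitable cubic map. Disentangling terms extract that part.

Different grids are independent, which is where products arise.

## 3 Relation to Prior Work

### 3.1 Variants of the IB Objective

The deterministic IB (Strouse and Schwab 2017) and the squared and convex Lagrangians (Kolchinsky, Tracey, and Van Kuyk 2019; Rodríguez Gálvez, Thobaben, and Skoglund 2020) modify the compression penalty. Armstrong (2026) shows that the IB problem is unchanged when the source is replaced by a sufficient statistic. The form of our objectives and the notion of consistency come from Pan et al. (2021). For deterministic labels their bound is stronger than ours, since it is linear in the loss and controls entropies directly.

### 3.2 Expressiveness of Independence

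Li (2021) defines arithmetic and many distributions from exact independence, using negation and alternating quantifiers. He also uses the zero case of (3). Li (2022) and Kühne and Yashfe (2022) prove that exact conditional independence implication is undecidable. Encoding groups and endomorphisms by dependence relations goes back to Herrmann (1995) and Matúš (1999), and we borrow this idea.

Consequences of exact constraints need not survive approximation (Kaced and Romashchenko 2013). Yashfe (2025) proves undecidability for limits of entropy vectors, where errors are small relative to the entropies. To our knowledge, neither a characterization of the properties enforced by vanishing loss nor a general bound such as (6) has appeared before.

### 3.3 Testing and Randomized Encodings

Recovering a group from a generically defined operation is an idea of Weil (1955). Finite approximate versions are treated by Gowers and Long (2020). We prove the version we need, with linear error. Turning approximate identities into exact ones through low degree is standard in probabilistically checkable proofs (Arora et al. 1998).

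Two theorems are used without proof: the low-degree test of Alon et al. (2005) and the cubic randomized encoding of Ishai and Kushilevitz (2002). Both are stated where they are needed. The variable extracted in the last stage is a common part in the sense of Gács and Körner (1973).

## 4 Examples

### 4.1 Label Noise

Suppose the class is a function of $X$, and is misreported with probability at most $\eta<1/2$ through an arbitrary confusion matrix. The margin is at least $1-2\eta$. One objective therefore handles all such matrices, all numbers of classes and all class priors.

### 4.2 Tasks That Defeat Every Multiplier

Let $X$ be a uniform nonzero vector in $\mathbb F_2^k$, and let $Y$ be uniform on $X^\perp$. The margin is $1/2$ and $I(X;Y)\le\log2$, while $H(M)=\log(2^k-1)$. For any $\beta>0$ and large $k$, (1) prefers a constant encoder to $M$. So do its deterministic and squared variants. The single objective $\mathcal L_{1/2}$ recovers $M$ for every $k$, with the same error constant.

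### 4.3 Prescribed Laws and Impossible Properties

The powers of any law with computable probabilities satisfy Theorem 2(ii). Thus some objective forces a variable to consist of independent coins of bias $1/\pi$. A single such coin is never an exact zero. Indeed, for fixed latent alphabets, the binary laws that extend to exact zeros form a finite semialgebraic set over $\mathbb Q$, so they are algebraic. Vanishing loss and zero loss therefore describe different properties.

In the other direction, "$V_1$ is binary" has no consistent objective, because it is not closed under products. Neither has "$H(V_1)\le H(V_2)$", because it is not $d$-closed.

## 5 Conclusion

We have characterized the properties that reconstruction and independence terms can enforce consistently. The error bound has the optimal exponent and is free of alphabet sizes. It yields maximum compression for noisy labels under any positive margin.

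These results concern population objectives. The objectives and constants we construct are very large, their infima need not be attained, and we make no claim that they are easy to train. Finding a small objective with the guarantee of Theorem 3 remains open.

---

# Supplementary Material

Sections A.1–A.4 prove Theorems 1–4. The lemmas they use are in Section A.5.

## A. Proofs

We write the term $H(A|B)$ as the *requirement* $A\preceq B$, and the term $I(A;B)$ as $A\perp B$.

- $A\preceq B$ holds *with error $\epsilon$* if $\Pr[A\ne f(B)]\le\epsilon$ for some $f$.
- $A\perp B$ holds *with error $\epsilon$* if $\mathrm{TV}(P_{AB},P_AP_B)\le\epsilon$.

If $\mathcal L\le\epsilon^2\le1$, all requirements hold with error $\epsilon$. This follows from Pinsker's inequality and from $1-\max_a P(a)\le H(P)$.

A requirement *nearly holds* if its error is $O(\epsilon)$. Implied constants depend only on the objective. An objective *tests* a set $\mathcal Q$ of laws if every member of $\mathcal Q$ has an extension with $\mathcal L=0$, and error $\epsilon$ in all requirements implies $d(p,\mathcal Q)=O(\epsilon)$. Since $d\le1$, we may always assume that $\epsilon>0$ is below a suitable constant.

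### A.1 Proof of Theorem 1

Let $X$ be a fair bit. In the task $p_k$, the label is $X$ flipped with probability $1/2-1/k$. In the task $p$, it is flipped with probability $1/2$. Then $H(M)=\log2$ for $p_k$ and $H(M)=0$ for $p$.

Let $v(\cdot)$ be the infimum of $\mathcal L$ on a task. For fixed encoders, $\mathcal L$ is continuous in the task, so $\limsup v(p_k)\le v(p)$. Suppose (4) holds for every $p_k$. Choose encoders for $p_k$ with loss at most $v(p_k)+1/k$ and with $I(X;T)\ge\frac12\log2$.

Since $p_k\ge(1-2/k)p$, Lemma 1 shows that the same encoders have loss at most $v(p)+o(1)$ on $p$. The value of $I(X;T)$ is unchanged, so (4) fails for $p$. ∎

### A.2 Proof of Theorem 2

**Necessity in (i).** Every term is additive over independent products, so the zero set of $\mathcal L^*$ is closed under products.

Let $\mathcal Z_k$ consist of the observed marginals of rational joint laws with $\mathcal L<1/k$. These sets can be enumerated uniformly in $k$, and $d$ is computable on rational laws. Run all the enumerations in parallel. When $q$ appears in $\mathcal Z_k$, print it *at level $k$* if it is more than $1/k$ from all laws printed earlier at that level. Every level prints something, so this gives an infinite computable sequence.

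If $\mathcal L^*(p)=0$, continuity on fixed alphabets puts $p$ in the closure of every $\mathcal Z_k$. Level $k$ then prints a law within $2/k$ of $p$, so $p$ is a cluster point. Conversely, a convergent subsequence contains only finitely many terms from each level. Its limit has $\mathcal L^*=0$ by Lemma 1.

**A weighted form of Theorem 4.** Let $(p_t,c_t)$ be a computable sequence of dyadic laws and dyadic numbers in $(0,1/2]$. Append to $p_t$ an independent variable $V_0\sim\mathrm{Bern}(c_t)$ and apply Theorem 4. Then declare $V_0$ latent and add the term $H(V_0)$. The resulting objective satisfies

$$\mathcal L^*(p_t)\le h(c_t).\tag{8}$$

If $\mathcal L\le\delta$, then $(V,V_0)$ is $O(\sqrt\delta)$-close to a product with some indices $t_1,\dots,t_m$. The variable $V_0$ has an atom of mass at least $1-\delta$. In the product, its largest atom has mass $\prod_i(1-c_{t_i})\le\exp(-\sum_ic_{t_i})$. Hence

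$$d\Big(p,\bigotimes_ip_{t_i}\Big)+\sum_ic_{t_i}=O(\sqrt\delta).\tag{9}$$

For large $\delta$, (9) holds with $m=0$.

**Sufficiency in (i).** Let $\mathcal P$ be the set of cluster points of $(p_t)$. Moving $p_t$ by at most $1/t$, we may assume that it is dyadic. Take $c_t=2^{-t}$. By (8) and Lemma 1, $\mathcal L^*$ vanishes on $\mathcal P$.

Now suppose $\mathcal L^*(p)=0$. By (9), there are finite products $q_k$ of the $p_t$ with $\epsilon_k=d(q_k,p)\to0$, whose smallest indices tend to infinity. Let $p$ have $s$ atoms, each of mass at least $2\alpha>0$. For large $k$, the law $q_k$ has $s$ *heavy* atoms, each of mass at least $\alpha$, with total mass at least $1-\epsilon_k$.

Call a factor of $q_k$ *active* if two heavy atoms differ in that factor. All atoms of an active factor have mass at most $1-\alpha$. The number $r$ of active factors is therefore bounded, because $(1-\alpha)^r\ge\alpha$. The heavy atoms agree in all the other factors, so the product of those factors is within $\epsilon_k$ of the point mass.

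Each active factor is within $\epsilon_k$ of the compact set of laws with at most $s$ atoms. Along a subsequence, $r$ is constant and all active factors converge. Their limits are cluster points of $(p_t)$. By (5), $p$ is the product of these limits, so $p\in\mathcal P$.

**Part (ii).** Let $(p_t,c_t)$ list the dyadic pairs with $d(p_t,\mathcal P)<c_t\le1/2$. By (8) and Lemma 1, $\mathcal L^*$ vanishes on $\mathcal P$. By (5) and closure under products, the left side of (9) is at least $d(p,\mathcal P)$. This gives (6). Consistency follows because $\mathcal P$ is closed.

**Part (iii).** Let $\mathcal L$ be consistent on uniformity, and let $P$ be an extension of a fair bit $V$ with $\mathcal L\le\delta$. Obtain $P'$ by multiplying $P$ by $1\pm2\eta$, according to the value of $V$. Then

$$H_{P'}(A|B)\le\mathbb E_{P'}[-\log P(A|B)]\le2\delta$$

for every reconstruction term.

For an independence term, put $\iota=\log(P_{AB}/P_AP_B)$. Since $\mathbb E_P\,\iota_-\le\mathrm{TV}(P_{AB},P_AP_B)$, we have $\mathbb E_P\,\iota_+\le\delta+\sqrt\delta$. Thus

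$$I_{P'}(A;B)\le D_{\rm KL}(P'\|P)+\mathbb E_{P'}\iota\le4\eta^2+2\delta+2\sqrt\delta.$$

Letting $\delta\to0$ gives $\mathcal L^*(\mathrm{Bern}(1/2+\eta))=O(\eta^2)$. For small $\eta$, this law is at distance $\eta$ from the uniform laws. ∎

### A.3 Proof of Theorem 3

We first check that Theorem 2(ii) applies to $\mathcal P_\gamma$.

- It is $d$-closed, because posteriors converge at every value of $T$ that has positive limiting mass.
- It is closed under products, because taking a marginal cannot increase TV.
- On each alphabet it is effectively semialgebraic. The required pairs can therefore be listed by Tarski's decision procedure.

For $T=M$, the law of $(T,Y)$ lies in $\mathcal P_\gamma$ and $I(X;Y|T)=0$. By (3), the infimum of $\mathcal L_\gamma$ is zero.

Suppose $\mathcal L_\gamma\le\epsilon^2$. By (3), $I(X;Y|T)\le\epsilon^2$. Since $T$ is encoded from $X$, Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(M,p(\cdot|T))\le\epsilon$.

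By (6), some $q\in\mathcal P_\gamma$ is within TV distance $O(\epsilon)$ of the law of $(T,Y)$. Hence $\mathbb E\,\mathrm{TV}(p(\cdot|T),q(\cdot|T))=O(\epsilon)$, where values of $T$ outside the support of $q$ count as distance $1$. So, with probability $1-O(\epsilon/\gamma)$,

$$\mathrm{TV}(M,q(\cdot|T))<\gamma/2.$$

The values of $M$ are $\gamma$-separated, and so are the laws $q(\cdot|t)$. This inequality therefore defines a partial matching between values of $M$ and values of $T$. Relabeling along it gives $e:=\Pr[T\ne M]\le C_\gamma\epsilon$.

Conditioning on the indicator of $T\ne M$ bounds both $H(M|T)$ and $I(X;T|M)$ by $h(e)+e\log|\mathcal X|$. Finally,

$$I(X;T)-H(M)=I(X;T|M)-H(M|T),\qquad I(X;Y)-I(T;Y)=I(X;Y|T).$$

This proves (4). ∎

### A.4 Proof of Theorem 4

We use the following result of Ishai and Kushilevitz (2002); see also Applebaum, Ishai, and Kushilevitz (2006).

> For every function $g$ between bit strings of fixed lengths, there is a polynomial map $\hat g(z,r)$ over $\mathbb F_2$ of degree at most three with two properties. The value $g(z)$ is a function of $\hat g(z,r)$. For uniform $r$, the law of $\hat g(z,r)$ depends on $z$ only through $g(z)$.

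They prove this for branching programs, which compute every Boolean function. Several output bits are encoded with independent randomness. Such a $\hat g$ can be found by exhaustive search.

Write $p_t$ as the law of $(g_1(z),\dots,g_n(z))$ for a uniform bit string $z$. Apply Lemma 6 to the cubic maps

$$(Z_0,Z_1,\dots,Z_n)=(z,\hat g_1(z,r_1),\dots,\hat g_n(z,r_n)).$$

Under any finite product of these laws, let $G_j$ collect the values $g_j(z)$ of the factors. Then $(G_1,\dots,G_n)$ follows the corresponding product of the $p_t$. Moreover, $G_j$ is a function of $Z_0$ and also a function of $Z_j$, and $Z_0,Z_j$ are independent given $G_j$.

Declare $Z_0,\dots,Z_n$ latent. For $1\le j\le n$, add a latent variable $S_j$ and the terms

$$H(V_j|Z_0)+H(V_j|Z_j)+H(Z_j|S_j,V_j)+I(S_j;Z_0,V_j).$$

By (3), these vanish for $V_j=G_j$ and suitable $S_j$. So each $p_t$ extends to an exact zero.

Suppose now that all requirements have error $\epsilon=\sqrt\delta$. By Lemmas 6 and 2(a), we may assume that $Z$ follows one of the product laws exactly. Lemma 2(d) shows that $V_j\preceq G_j$ nearly holds. The requirements $G_j\preceq(S_j,V_j)$ and $S_j\perp(G_j,V_j)$ also nearly hold, so $G_j\preceq V_j$ nearly holds by Lemma 2(c). By Lemma 2(b), after relabeling, $V=G$ with probability $1-O(\epsilon)$. ∎

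### A.5 Auxiliary Lemmas

**Lemma 1.** *Let $\mathcal L$ have $c$ terms, and let $q\ge(1-\eta)p$ pointwise. If the same conditional law of the latent variables is used for $p$ and $q$, the resulting losses satisfy*

$$(1-\eta)\mathcal L_p\le\mathcal L_q+c\,h(\eta).$$

*Consequently, $\mathcal L^*$ is lower semicontinuous for $d$.*

*Proof.* Under $q$, let an event $E$ occur with probability $(1-\eta)p(V)/q(V)$, using fresh randomness. Given $E$, the observed law is $p$ and the conditional law of the latent variables is unchanged. Now use $H(A|B,1_E)\le H(A|B)$ and $I(A;B|1_E)\le I(A;B)+h(\eta)$, and drop the nonnegative contribution of the complement of $E$.

If $q_k\to p$, then after relabeling $q_k\ge(1-o(1))p$, because $p$ has finite support. ∎

**Lemma 2.**

*(a) A subfamily of variables whose law is within TV distance $O(\epsilon)$ of $q$ can be changed on an event of probability $O(\epsilon)$ so that its law is $q$. Requirements that nearly held still nearly hold.*

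*(b) If $A\preceq B$ and $B\preceq A$ nearly hold, then $A$ can be relabeled to equal $B$ with probability $1-O(\epsilon)$.*

*(c) If $A\preceq(B,S)$ and $S\perp(A,B)$ nearly hold, so does $A\preceq B$.*

*(d) If $A\preceq(B,G)$ and $A\preceq(B',G)$ nearly hold, and $B,B'$ are independent given $G$, then $A\preceq G$ nearly holds.*

*Proof.* For (a), use a maximal coupling. For (b), let $f,g$ be the two decoders, and note that $f$ is injective on $\{a:g(f(a))=a\}$. For (c), replace $S$ by an independent copy and fix its best value. For (d), condition on $G$, and note that two independent variables agree with probability at most the largest atom of either. ∎

Below, $R$ ranges over finite vector spaces over $\mathbb F_2$. For $\lambda\in\mathbb F_2^N$ and $u\in R^N$, write $\lambda\cdot u=\sum_i\lambda_iu_i$.

**Lemma 3.** *For $N\ge2$, some objective tests the laws of $(\lambda\cdot u)_{\lambda\ne0}$ with $u$ uniform on $R^N$.*

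*Proof.* Call the observed variables $U=(U_\lambda)$, and add latent variables $P_\mu$ for $\mu\in\mathbb F_2^N$. Require

$$U_{e_i}\perp(U_{e_1},\dots,U_{e_{i-1}}),\qquad U_\lambda\perp U_\kappa\ \ (\lambda\ne\kappa),\qquad P_\mu\perp U,$$

$$P_\mu\preceq(P_\nu,U_{\mu+\nu})\ \ (\mu\ne\nu),\qquad U_\lambda\preceq(P_0,P_\lambda).$$

These hold exactly for $P_\mu=x+\mu\cdot u$, where $x$ is uniform and independent of $u$. Suppose they hold with error $\epsilon$.

*Step 1: decoders become bijections.* Let $\Gamma$ be the group of interval exchanges of $[0,1)$, with the bi-invariant metric $\rho(g,g')=\mathrm{Leb}\{g\ne g'\}$. For random elements of $\Gamma$, write $g\approx g'$ if $\mathbb E\rho(g,g')=O(\epsilon)$.

Let $p_\mu$ be the law of $P_\mu$. Identify $\Omega_\mu=\{(s,t):0\le t<p_\mu(s)\}$ with $[0,1)$ by concatenating its intervals.

Let $f_v^{\mu\nu}$ be the decoder of $P_\mu$ from $P_\nu$ when $U_{\mu+\nu}=v$. It is injective on the set of $s$ with $f_v^{\nu\mu}(f_v^{\mu\nu}(s))=s$. For these $s$, map

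$$(s,t)\mapsto(f_v^{\mu\nu}(s),t)\qquad\text{for }t<\min\{p_\nu(s),\,p_\mu(f_v^{\mu\nu}(s))\}.\tag{10}$$

Extend this to an interval exchange $\tau^{\mu\nu}(v):\Omega_\nu\to\Omega_\mu$.

The measure of the set covered by (10) is the sum of the displayed minima. If $p_\nu,p_\mu$ were replaced by the conditional laws given $v$, this sum would be at least the conditional probability that both decoders succeed. By near independence, its average over $v$ is therefore $1-O(\epsilon)$.

Write $\tau^{\mu\nu}=\tau^{\mu\nu}(U_{\mu+\nu})$ and $\tau^{\mu\mu}=1$. Decoding $P_\mu$ from $P_\kappa$ directly, or by way of $P_\nu$, gives the same result with probability $1-O(\epsilon)$. This remains true when $P_\kappa$ is drawn independently of $U$. Since the exchanges preserve measure, (10) applies at every step with probability $1-O(\epsilon)$. Hence

$$\tau^{\mu\nu}\tau^{\nu\kappa}\approx\tau^{\mu\kappa}\qquad\text{for all }\mu,\nu,\kappa.\tag{11}$$

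Likewise, for an independent uniform point $\xi$, a fixed decoder recovers $U_\lambda$ from $(\xi,\tau^{\lambda0}\xi)$ with probability $1-O(\epsilon)$. Call a value of $U_\lambda$ *good* if this succeeds for at least $3/4$ of the points $\xi$. Good values have total mass $1-O(\epsilon)$. Distinct good values give exchanges at distance at least $1/2$.

*Step 2: an approximate homomorphism.* Let $\tilde U$ be an independent copy of $U$, with exchanges $\tilde\tau^{\mu\nu}$. Put

$$\theta^{\mu\nu}=\tilde\tau^{0\mu}\tau^{\mu\nu}\tilde\tau^{\nu0},\qquad\theta_\lambda=\theta^{\lambda0}.$$

The $\theta^{\mu\nu}$ also satisfy (11).

For $\mu\ne\nu$ and $\kappa\notin\{0,\mu+\nu\}$, (11) gives

$$\tau^{\mu+\kappa,\nu+\kappa}\,\tau^{\nu+\kappa,\nu}\approx\tau^{\mu+\kappa,\mu}\,\tau^{\mu\nu}.$$

This relation involves only the nearly independent pair $(U_{\mu+\nu},U_\kappa)$, so we may replace $U_\kappa$ by $\tilde U_\kappa$. Multiplying by $\tilde\tau^{0,\mu+\kappa}$ on the left and by $\tilde\tau^{\nu0}$ on the right yields $\theta^{\mu+\kappa,\nu+\kappa}\approx\theta^{\mu\nu}$. The permitted $\kappa$ generate $\mathbb F_2^N$, so $\theta^{\mu\nu}\approx\theta_{\mu+\nu}$. Therefore

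$$\theta_\lambda\theta_\kappa\approx\theta_{\lambda+\kappa}\quad\text{for all }\lambda,\kappa,\qquad\theta_0=1.\tag{12}$$

Let $\mathsf W$ be the Wasserstein-1 distance for $\rho$. It is translation invariant and at most TV. Let $\chi_\lambda$ be the law of $\tau^{\lambda0}$. Then $\pi_\lambda=\tilde\tau^{0\lambda}\chi_\lambda$ is the law of $\theta_\lambda$ given $\tilde U$.

For distinct nonzero $\lambda,\kappa$, condition the relation $\tau^{\lambda\kappa}\tau^{\kappa0}\approx\tau^{\lambda0}$ on $U_{\lambda+\kappa}$. Pairwise near independence gives $\mathbb E\,\mathsf W(\tau^{\lambda\kappa}\chi_\kappa,\chi_\lambda)=O(\epsilon)$. Apply this to $\tilde U$ and translate by $\tilde\tau^{0\lambda}$. We obtain $\mathbb E\,\mathsf W(\pi_\kappa,\pi_\lambda)=O(\epsilon)$.

Fix a value of $\tilde U$ for which these bounds and (12) all hold. Now $\theta_\lambda$ is a function of $U_\lambda$. Put $\pi=\pi_{e_1}$ and $\|g\|=\mathsf W(g\pi,\pi)$. Then $\|gg'\|\le\|g\|+\|g'\|$ and $\|g^{-1}\|=\|g\|$. Conditioning (12) on $U_\lambda$, with $\kappa\notin\{0,\lambda\}$, gives

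$$\mathbb E\|\theta_\lambda\|=O(\epsilon).\tag{13}$$

*Step 3: an exact group.* Let $F$ be the set of values $s$ of $\theta_{e_1}$ that come from good values and satisfy $\|s\|\le\eta$. By (13), some $\eta=O(\epsilon)$ gives $\pi(F)\ge3/4$.

In an optimal coupling for $\|g\|$, both samples from $\pi$ lie in $F$ with probability at least $1/2$. So for every $g\in\Gamma$ there are $s,s'\in F$ with

$$\rho(gs,s')\le2\|g\|.\tag{14}$$

Thus $g$ is within $2\|g\|$ of the finite set $K=FF^{-1}$, whose elements have norm at most $2\eta$.

Suppose $\|g\|\le1/10$ and $\rho(g,1)\le1/4$. Then (14) gives $\rho(s,s')<1/2$, so $s=s'$ and $\rho(g,1)\le2\|g\|$. It follows that elements of $K$ within $1/4$ of each other are within $8\eta$. Being within $1/4$ is therefore an equivalence relation on $K$. Let $R$ be the set of classes.

For $\|g\|\le1/100$, let $[g]$ be the class of any element of $K$ within $1/50$ of $g$. For two such elements $g,g'$, the triangle inequality gives

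$$\rho(g,g')\le\tfrac15\ \Longrightarrow\ [g]=[g']\ \Longrightarrow\ \rho(g,g')\le\tfrac1{20}.\tag{15}$$

Define $[k][k']=[kk']$ for $k,k'\in K$. By (15), this is well defined, and $[gg']=[g][g']$ whenever $\|g\|,\|g'\|\le1/200$. Associativity follows. Since $1\in K=K^{-1}$, the set $R$ is a finite group.

*Step 4: conclusion.* Set $u_\lambda=[\theta_\lambda]$ when $\|\theta_\lambda\|\le1/200$, and $u_\lambda=1$ otherwise. By (12), (13) and (15), with probability $1-O(\epsilon)$ all the equations $u_\lambda u_\kappa=u_{\lambda+\kappa}$ hold. Also $U_\lambda\preceq u_\lambda$ nearly holds, because good values are separated.

For every $k\in K$, we have $\mathsf W(k\pi_\lambda,\pi_\lambda)=O(\epsilon)$. By (13) and (15), the laws of $[k]u_\lambda$ and $u_\lambda$ are within TV distance $O(\epsilon)$. Averaging over $R$ shows that $u_\lambda$ is $O(\epsilon)$-close to uniform for $\lambda\ne0$.

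Since $u_\lambda^2=1$ with probability $1-O(\epsilon)$, the set $J=\{x:x^2=1\}$ contains more than $3/4$ of $R$. Each $x\in J$ commutes with all of $J\cap xJ$, which is more than half of $R$, so $x$ is central. Thus $J$ is a subgroup, and so $J=R$. Hence $R$ is a vector space over $\mathbb F_2$.

Finally, the $u_{e_i}$ are nearly independent. Lemma 2(b) completes the proof. ∎

**Lemma 4.** *For $1\le k\le N$, some objective tests the laws of $(\lambda\cdot y)_{\lambda\ne0}$, where $y$ is any random element of $R^N$ whose first $k$ components, called seeds, are independent and uniform.*

*Proof.* Call the observed variables $V=(V_\lambda)$. Add a basis vector $e_0$, and apply Lemma 3 to a latent family $U=(U_\mu)$ indexed by the nonzero $\mu\in\mathbb F_2^{N+1}$. Add a second family $W=(W_\mu)$, in which $W_{e_0}$ is the same variable as $U_{e_0}$. Require

$$U\perp V,\qquad W\perp V,\qquad W_\mu\preceq(U_\mu,V),\qquad U_\mu\preceq(W_\mu,V),$$

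$$V_\lambda\preceq(U_\lambda,W_\lambda),\qquad W_\lambda\preceq(U_\lambda,V_\lambda),\qquad(W_{e_i})_{1\le i\le k}\perp(U_{e_i})_{1\le i\le k}.$$

These hold for $U_\mu=\mu\cdot u$ and $W_\mu=\mu\cdot(u+y)$, where $y_0=0$ and $u$ is uniform and independent of $y$.

Conversely, by Lemmas 3 and 2(a), we may assume that $U_\mu=\mu\cdot u$, with $u$ uniform and independent of $V$. Choose a value $v$ of $V$ given which the decoders in the first line have error $O(\epsilon)$, and the law of $W$ is $O(\epsilon)$-close to its unconditional law.

By Lemma 2(b), we can relabel the $W_\mu$ with $\mu\ne e_0$ so that $W=U$ with probability $1-O(\epsilon)$ given $V=v$. The unconditional law of $W$ is then $O(\epsilon)$-close to that of $U$. So with probability $1-O(\epsilon)$ we have $W_\mu=\mu\cdot w$ for all $\mu$, where $w_i=W_{e_i}$ and $w_0=u_0$.

Put $y_i=u_i+w_i=(u_0+u_i)+(w_0+w_i)$, with an arbitrary value on the exceptional event. Both $y_i\preceq(u_i,V)$ and $y_i\preceq(u_0+u_i,V)$ nearly hold. By Lemma 2(d), $y_i\preceq V$ nearly holds, so $u$ is nearly independent of $(y,V)$.

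Lemma 2(c) now shows that $V_\lambda\preceq\lambda\cdot y$ and $\lambda\cdot y\preceq V_\lambda$ nearly hold. The last requirement makes $(y_1,\dots,y_k)$ nearly uniform. Lemma 2(a,b) completes the proof. ∎

We next use two facts about polynomials over $\mathbb F_2$. First, a nonzero polynomial function of degree at most $D$ is nonzero on at least a $2^{-D}$ fraction of inputs. The second is the low-degree test (Alon et al. 2005; see also Bhattacharyya et al. 2010).

> For each $D$ there is $C_D$ with the following property. Let $f:\mathbb F_2^m\to\mathbb F_2$, and let $x,s_1,\dots,s_{D+1}$ be independent and uniform. If $\sum_{\omega\in\mathbb F_2^{D+1}}f(x+\omega\cdot s)\ne0$ with probability $\eta$, then $f$ differs from some polynomial of degree at most $D$ on at most a $C_D\eta$ fraction of inputs.

**Lemma 5.** *For each $D$, Lemma 4 also holds when the remaining components of $y$ are restricted to polynomial maps of the seeds of degree at most $D$.*

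*Proof.* Let $x\in R^k$ be the seeds. Apply Lemma 4 with further seeds $s_1,\dots,s_{D+1}\in R^k$ and further components $y_i^\omega$, where $y_i^0=y_i$. All linear combinations of these are available as variables. Require that $y_i^\omega\preceq x+\omega\cdot s$, and that $\sum_\omega y_i^\omega$ is constant. A map $y_i=f(x)$ of degree at most $D$ satisfies this with $y_i^\omega=f(x+\omega\cdot s)$.

Conversely, fix $i$. After absorbing the constant, we have functions $f_\omega$ such that, with probability $1-O(\epsilon)$,

$$y_i=f_0(x),\qquad\sum_\omega f_\omega(x+\omega\cdot s)=0.$$

Splitting the sum according to $\omega_1$ gives an equation $F(x,s')=F'(x+s_1,s')$, where $s'=(s_2,\dots,s_{D+1})$. Hence $F(x,s')=F(x',s')$ for independent $x,x'$, with at most twice the error. This is the original identity with $f_\omega$ replaced by $f_{(0,\omega_2,\dots,\omega_{D+1})}$. Repeating the argument in each coordinate replaces every $f_\omega$ by $f_0$.

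For each linear functional $\xi$ on $R$, the low-degree test puts $\xi\circ f_0$ within $O(\epsilon)$ of a polynomial $g_\xi$ of degree at most $D$. The polynomial $g_\xi+g_{\xi'}+g_{\xi+\xi'}$ is nonzero with probability $O(\epsilon)<2^{-D}$, so it vanishes. Thus $g_\xi=\xi\circ g$ for a single map $g$ of degree at most $D$. Finally,

$$\Pr[f_0\ne g]=2\,\mathbb E_\xi\Pr[\xi\circ f_0\ne\xi\circ g]=O(\epsilon).\qquad∎$$

**Lemma 6.** *Let $Q^t=(Q_0^t,\dots,Q_n^t)$, for $t\ge1$, be a computable sequence of tuples of polynomial maps over $\mathbb F_2$ of degree at most three. Let $q_t$ be the law of $Q^t$ at a uniform input. Some objective tests the set of finite products of the $q_t$.*

*Proof.* Apply Lemma 5 with four seeds $a,b,u,v$, the finitely many components introduced below, and a degree bound $D$ chosen in Step 5. By Lemma 2(a), we may assume that all components are polynomials in the seeds and that the added requirements nearly hold.

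Each added requirement says that a polynomial depends only on certain seeds, after an invertible change of seeds. The change is either linear, or adds to one seed a component already required not to depend on that seed. In the new seeds, the polynomial has degree at most $D^2$. Resampling the other seeds changes it with probability $O(\epsilon)<2^{-D^2}$, and therefore never changes it. **So all the requirements below hold exactly.**

We also use the following observation. If $f(x)+g(x')$ depends only on $x+x'$, then $f$ and $g$ are affine with the same linear part.

*Step 1: operators.* An *operator* $\Psi$ is a pair of components $\ell_\Psi,\ell'_\Psi$ with

$$\ell_\Psi\preceq(a,b,u),\qquad\ell'_\Psi\preceq(a,b,v),\qquad\ell_\Psi+\ell'_\Psi\preceq(a,b,u+v).$$

By the observation, there is a linear map $\Psi=\Psi(a,b)$ of $R$ such that $\ell_\Psi=\Psi u$ and $\ell'_\Psi=\Psi v$, up to adding functions of $(a,b)$. Substitution gives the following table.

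| Requirement | Consequence |
|---|---|
| $\ell_\Psi\preceq u$ | $\Psi$ is constant |
| $\ell_\Psi+u\preceq(a,b)$ | $\Psi=1$ |
| $\ell_{\Psi_1}+\ell_{\Psi_2}+\ell_{\Psi_3}\preceq(a,b)$ | $\Psi_3=\Psi_1+\Psi_2$ |
| $\ell_{\Psi_3}+\ell'_{\Psi_1}\preceq(a,b,v+\ell_{\Psi_2})$ | $\Psi_3=\Psi_1\Psi_2$ |

By naming subexpressions, we can impose any finite system of ring equations on operators.

*Step 2: a Boolean ring.* Introduce an operator $\Phi$ with $\ell_\Phi\preceq(a,u)$. A *register* is a component $y$ together with an operator $\Psi_y$. Writing $\ell_y=\ell_{\Psi_y}$, we require

$$y\preceq b,\qquad\ell_y\preceq(b,u),\qquad\ell_y+\ell_\Phi\preceq(a+y,u),\qquad\Psi_y\Phi=\Phi\Psi_y.\tag{16}$$

Make the seed $b$ a register. Then $\Phi(a)+\Psi_b(b)$ depends only on $a+b$. So $\Phi$ and $\Psi_b$ are affine, with a common linear part $\Lambda:R\to\mathrm{End}(R)$. The bilinear part of the commutation relation shows that all the maps $\Lambda(x)$ commute.

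Add a component $m\preceq(a,b)$, and require

$$m+\ell_b\preceq(b,a+u),\qquad m+\ell_\Phi\preceq(a,b+u),\qquad m+a+\ell_\Phi+\ell_b\preceq(a+b,a+u).\tag{17}$$

For $x\in R$, add $x$ to the seeds $(a,u)$, $(b,u)$ and $(a,b,u)$ in these three requirements, respectively. Recall that $\ell_\Phi+\ell_b\preceq(a+b,u)$. We obtain

$$\begin{aligned}m(a+x,b)+m(a,b)&=\Psi_b(b)x,\\ m(a,b+x)+m(a,b)&=\Phi(a)x,\\ m(a+x,b+x)+m(a,b)&=x+(\Phi(a)+\Psi_b(b))x.\end{aligned}$$

Evaluate the second equation at $a+x$ and add all three. This gives $\Lambda(x)x=x$.

Define $x\cdot x'=\Lambda(x)x'$. This product is bilinear and idempotent, and therefore commutative. Since the maps $\Lambda(x)$ commute, it is also associative. So $R$ is a finite Boolean ring. That is, $R=\mathbb F_2^J$ with the coordinatewise product, for some finite set $J$.

For any register, $\Psi_y$ commutes with every $\Lambda(x)$. It is therefore multiplication by the vector $\bar y=\Psi_y\mathbf 1$. Setting $a=y$ in the third requirement of (16) shows that $\Psi_y+\Lambda(y)$ is constant. So $\bar y+y$ is constant.

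Thus $\bar y$ is a relabeling of $y$, and $\bar b$ is uniform. Operator equations impose exact polynomial equations on the vectors $\bar y$.

*Step 3: rectangles.* Introduce constant operators $\sigma,\sigma^*,\tau,\tau^*$. For each one of them, say $\varphi$, add registers $y,y'$ with

$$\varphi\Psi_b=\Psi_y\varphi,\qquad\Psi_b\varphi=\varphi\Psi_{y'}.$$

Two ones in a row or column of $\varphi$ would force two coordinates of $\bar b$ to be identically equal. So all four operators are partial permutation matrices.

Require $\sigma\sigma^*\sigma=\sigma$ and $\sigma^*\sigma\sigma^*=\sigma^*$, and the same for $\tau$. The starred matrices are then the transposes. Require also that

$$\sigma\tau=\tau\sigma,\qquad\sigma\tau^*=\tau^*\sigma,$$

and that $1+\sigma$ and $1+\tau$ have constant inverses.

The indicator of a cycle of $\sigma$ would lie in the kernel of $1+\sigma$. Hence $\sigma$ splits $J$ into paths, which we call rows. Similarly, $\tau$ splits $J$ into columns.

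The diagonal matrices $(\sigma^*)^i\sigma^i$ and $\sigma^i(\sigma^*)^i$ commute with $\tau$. So the numbers of row successors and row predecessors are constant along each column. The same holds with rows and columns exchanged.

Walking backward along a row and then along a column therefore reaches an index $o$ with no predecessor of either kind. Suppose its row has $w$ elements and its column has $l$. The indices $\sigma^i\tau^jo$ with $i<w$ and $j<l$ are all defined. They are distinct, because they have $i$ row predecessors and $j$ column predecessors. They form a set closed under all four maps. Hence $J$ is a disjoint union of rectangles.

The equation $\Psi_{y'}=\sigma\Psi_y\sigma^*$ says that $\bar y'=\sigma\bar y$, so registers can be shifted in each direction. We can also apply $(1+\sigma)^{-1}=\sum_{i\ge0}\sigma^i$, by imposing $\bar y'+\sigma\bar y'=\bar y$. In particular we can apply

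$$\mathsf{row}=1+(1+\sigma)^{-1}+(1+\sigma^*)^{-1},$$

which writes the sum of each row into every cell of that row. Define $\mathsf{col}$ in the same way from $\tau$.

*Step 4: computation.* Constant terms only relabel the outputs. We may therefore assume that each coordinate of $Q_j^t(\zeta)$ is a sum of monomials $\zeta_{i_1}\zeta_{i_2}\zeta_{i_3}$, with repeated indices allowed.

Take a nondeterministic one-tape Turing machine with distinguished binary tracks $c_1,c_2,c_3,d_0,\dots,d_n$. Starting on a blank tape, it guesses $t$ and computes $Q^t$. For each monomial $\zeta_{i_1}\zeta_{i_2}\zeta_{i_3}$ in coordinate $i$ of $Q_j^t$, it spends exactly one step in a state called *print*. At that step, the tracks $c_1,c_2,c_3,d_j$ each contain a single one, at positions $i_1,i_2,i_3,i$ respectively, and the other $d$-tracks are zero. After the last monomial, it accepts.

Encode its computation tableau, with time running along the columns, by finitely many constant registers. Each cell records its tape symbol and, if the head is present, the state and the chosen transition. The usual local conditions say that:

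- the first row is the initial configuration;
- each later row follows from the previous row;
- the head never leaves the rectangle;
- a head in the last row is in the accepting state.

These are Boolean conditions on a cell and its neighbors. Shifts give access to the neighbors, and shifts of $\mathbf 1$ detect the borders. Every Boolean condition is a polynomial equation, so all of them can be imposed. Each rectangle then contains an accepting run for some $t$.

Write $c_i,d_j\in R$ for the constant vectors holding the tracks, and let $c_0$ mark the cells whose head is in the print state. Add registers $Z_0,\dots,Z_n$ with

$$\bar Z_j=\mathsf{col}\Big(d_j\cdot\mathsf{row}(c_0)\cdot\prod_{i=1}^3\mathsf{row}\big(c_i\cdot\mathsf{col}(\bar b)\big)\Big).\tag{18}$$

These are the observed variables, and all others are latent.

The column sums $\zeta$ of $\bar b$ are independent fair bits. In (18), each printing row contributes its monomial to the designated column, and other rows contribute nothing. So on a rectangle with index $t$, every row of $\bar Z_j$ equals $Q_j^t(\zeta)$, up to coordinates that are identically zero. Different rectangles use disjoint bits. Hence, up to relabeling, the law of $(Z_0,\dots,Z_n)$ is a finite product of the $q_t$.

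*Step 5: exact zeros.* Given $t$, let $J$ be one rectangle containing an accepting run for $t$. Use the true shifts and the true tableau. Let $\Phi$ and $\Psi_y$ be multiplication by $a$ and by $y$. The two auxiliary registers for $\varphi$ are $\varphi b$ and $\varphi^{\mathsf T}b$. Set $\ell_\Psi=\Psi u$, $\ell'_\Psi=\Psi v$ and $m=a\cdot b$.

The left sides in (17) become $b\cdot(a+u)$, $a\cdot(b+u)$ and $(a+b)\cdot(a+u)$, so (17) holds. The remaining requirements hold by construction.

Every component is given by a fixed expression in the seeds, constant vectors, constant linear maps and products. Its degree is therefore bounded independently of $t$, and we take $D$ to be this bound. So each $q_t$ extends to an exact zero. Products of exact zeros are exact zeros, which completes the proof. ∎
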